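# Existence of Additive Functional Graphical Models via Cumulant Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood selection estimates a graph by regressing each node on all the others. For non-Gaussian data the regressions are often taken to be additive and nonlinear, yet it has been unclear which systems of such regressions are the conditional means of a joint distribution. We give a necessary and sufficient condition in the weak coupling regime, for random functions with arbitrary nonatomic marginal laws. Each set of nodes, together with a root chosen in that set, defines a tensor of joint cumulants. Under a nonlinearity assumption, a system is compatible with the given marginals if and only if these tensors do not depend on the root. For pairs of nodes this is the analogue of the symmetry of a precision matrix. When the condition holds, we give an explicit positive density with exactly the prescribed marginals and conditional means. On triangle-free graphs, and on all graphs under a linear independence condition, the conditional independence graph can be made equal to the regression graph. It follows that additive graphical models exist on every graph, and that each edge function can be perturbed freely subject to finitely many linear constraints.

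## 1 Introduction

Recordings such as EEG and fMRI produce several curves per subject, and a basic task is to decide which curves are conditionally dependent given the rest. A functional graphical model (Qiao et al., 2019) records the answer in an undirected graph whose nodes are random functions $g_1,\dots,g_p$.

Neighborhood selection (Meinshausen and Bühlmann, 2006) estimates such a graph with one regression per node. Zhao et al. (2024) developed it for Gaussian random functions, whose regressions are linear. To move beyond the Gaussian family, Voorman et al. (2014) for scalar nodes, and Solea and Dette (2022) for functional nodes, use models of the form

$$
\mathbb E[a_j(g_j)\mid g_{-j}]=\sum_{k\ne j}f_{jk}(g_k),\qquad j=1,\dots,p, \tag{1}
$$

where $a_j(g_j)$ is a vector of scores and the $f_{jk}$ are unknown nonlinear functions.

Any single additive regression can be realized. The $p$ equations in (1), however, constrain one joint law, and that law should also have the pattern of nonzero $f_{jk}$ as its conditional independence graph. Zhao et al. (2024, Section 1.1) pointed out that the class of laws satisfying (1) was not understood, and that no familiar non-Gaussian family appears to belong to it. The parameter space of these nonparametric methods was therefore unknown.

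For Gaussian laws the corresponding question has a two-part answer. The regression coefficients must satisfy an algebraic condition, namely symmetry of the precision matrix. They must also make that matrix positive definite, which is automatic when they are small. We find the algebraic condition for nonlinear systems.

For a set $S$ of nodes and a root $j\in S$, consider the joint cumulant of the score $a_j(g_j)$ with the functions $f_{kj}(g_j)$, $k\in S\setminus j$. These are the functions through which node $j$ enters the other regressions. The condition is that **this cumulant is the same for every root in $S$**. We call it *cumulant symmetry*, and we prove three results about it.

1. It is necessary. For every law satisfying (1), the violation of cumulant symmetry is bounded in terms of the coupling strength and the distance from independence (Theorem 1).
2. It is sufficient. If a nonlinear system $f$ satisfies it, every sufficiently small multiple of $f$ is realized exactly, with exactly the prescribed marginals (Theorem 2).
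3. The Markov property imposes no further equation, on triangle-free graphs or under a linear independence condition. The realizing density is then a product of explicit clique factors with normalizing constant one (Theorem 3).

Thus the additive class is nonparametric edge by edge, but it obeys restrictions that no single regression reveals. For example, with standard normal scores, the system with $f_{jk}=\tanh(a_k)$ on every edge is compatible exactly when each component of the graph is a path, a cycle or a complete graph.

Our characterization concerns weak coupling. We do not determine the largest admissible multiple of $f$, which would be the analogue of the boundary of the positive definite cone.

### 1.1 Related Work

The closest papers are Voorman et al. (2014), Solea and Dette (2022) and Zhao et al. (2024). The first two prove consistency of graph estimators based on additive regressions, but do not study existence. Both simulate from directed acyclic models, and Voorman et al. note that the resulting full conditionals need not be additive. The third raises the question studied here. To our knowledge, no necessary and sufficient condition for (1) was available.

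Compatibility of full conditional *distributions* is a classical subject (Besag, 1974; Arnold et al., 2001; Yang et al., 2015). There the conditionals determine ratios of the joint density. Conditional means do not, so those arguments do not apply. Linear regressions with independent errors force normality under mild conditions (Khatri and Rao, 1976), and random fields with linear conditional means were studied by Hammersley (1967) and Bryc (2001). Other approaches to non-Gaussian functional graphs change the notion of independence (Li and Solea, 2018) or specify a joint exponential family (Li et al., 2026).

Several of our tools are known. Densities of the form $1+u(x)f(y)$ with fixed marginals go back at least to Sarmanov (1966). Our first density is a generating polynomial for Wick products, or Appell polynomials (see Avram and Taqqu, 1987). The recursion in Section 3.1 was suggested by commutators in the algebra of rooted trees of Grossman and Larson (1989), although we use no result from that theory. We do use the moment–cumulant formula of Leonov and Shiryaev (1959) and the purification theorem of Dvoretzky et al. (1951).

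### 1.2 Notation

Let $V=\{1,\dots,p\}$, and write $S\setminus j$ for $S\setminus\{j\}$. The tuple $x_{-j}$ omits coordinate $j$, and $x_S$ keeps the coordinates in $S$. Joint cumulants are denoted by $\operatorname{cum}$ and total variation distance by $d_{\rm TV}$.

A tensor $C\in(\mathbb R^M)^{\otimes S}$ has one slot for each node of $S$. We write $C[v_S]$ for its value on vectors $(v_k)_{k\in S}$, and $C[\cdot,v_{S\setminus j}]\in\mathbb R^M$ when slot $j$ is left free. A polynomial in several vector arguments is *multi-affine* if it is affine in each argument.

### 1.3 Outline of the Paper

Section 2 defines the model, the condition and the densities. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 Methodology

### 2.1 Additive Functional Graphical Model

Let $\mathbb H$ be a separable Hilbert space. For each $j$, let $\nu_j$ be a nonatomic law on $\mathbb H$ with mean zero and finite second moment. Put $\nu=\bigotimes_j\nu_j$, and let $\mathbb E_j$ denote integration of $x_j$ against $\nu_j$. Fix a finite $M$ and orthonormal functions $\phi_{j1},\dots,\phi_{jM}$, and define

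$$
a_j(x)=(\langle x,\phi_{j1}\rangle,\dots,\langle x,\phi_{jM}\rangle)^\top .
$$

Scalar nodes are the case $\mathbb H=\mathbb R$, $M=1$.

A *regression system* $f$ consists of bounded measurable maps $f_{jk}:\mathbb H\to\mathbb R^M$, $j\ne k$, with $\mathbb E_kf_{jk}=0$. These maps may depend on entire curves. Put

$$
m_j(x_{-j})=\sum_{k\ne j}f_{jk}(x_k).
$$

The *regression graph* $G_f$ joins $j$ and $k$ unless both $f_{jk}$ and $f_{kj}$ vanish almost everywhere. The *conditional independence graph* of a law joins $j$ and $k$ unless $g_j$ and $g_k$ are independent given all the other curves.

**Definition 1.** A law $P$ on $\mathbb H^p$ *realizes* $\varepsilon f$ if its marginals are $\nu_1,\dots,\nu_p$ and

$$
\mathbb E_P[a_j(g_j)\mid g_{-j}]=\varepsilon\, m_j(g_{-j}),\qquad j\in V .
$$

The pair $(\nu,f)$ is *compatible* if there are positive $\varepsilon_n\to0$ and laws $P_n$ realizing $\varepsilon_nf$ such that $d_{\rm TV}(P_n,\nu)\to0$.

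The last requirement says that dependence disappears together with the regressions, as it does in Gaussian and Ising models. No Markov property is assumed.

### 2.2 Cumulant Symmetry

For $S\subseteq V$ with $|S|\ge2$ and $j\in S$, define the tensor $C_{S,j}$ by

$$
C_{S,j}[v_S]=\operatorname{cum}_{\nu_j}\big(\langle v_j,a_j\rangle,\ \langle v_k,f_{kj}\rangle:k\in S\setminus j\big).
$$

All its arguments are functions of the single curve $x_j$.

**Definition 2.** The pair $(\nu,f)$ is *cumulant symmetric* if

$$
C_{S,j}=C_{S,k}\qquad\text{for all }S\subseteq V\text{ and all distinct }j,k\in S. \tag{2}
$$

In that case we write $C_S$ for the common value.

For $S=\{j,k\}$, condition (2) reads $\mathbb E_j[a_jf_{kj}^\top]=\mathbb E_k[f_{jk}a_k^\top]$. If $S$ contains two nonadjacent nodes, the tensor rooted at either of them is zero. Hence (2) forces $C_S=0$ unless $S$ is a clique of $G_f$. On cliques, the tensors may be nonzero.

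### 2.3 Construction of the Joint Law

Let $R_{kj}$ be the smallest subspace of $\mathbb R^M$ that contains $f_{kj}$ almost surely. After a change on a null set, it contains every value of $f_{kj}$. Let $\mathcal P_j$ be the finite-dimensional space of multi-affine polynomials on $\prod_{k\ne j}R_{kj}$. For $h\in\mathcal P_j$, write $\bar h(x)=h((f_{kj}(x))_{k\ne j})$.

A *steering function* for node $j$ is a bounded map $u_j:\mathbb H\to\mathbb R^M$ such that

$$
\mathbb E_j[u_j\bar h]=0,\qquad \mathbb E_j[a_ju_j^\top\bar h]=\mathbb E_j[\bar h]\,I_M,\qquad h\in\mathcal P_j. \tag{3}
$$

Multiplying $\nu_j$ by $1+\langle u_j,b\rangle$ moves the mean of $a_j$ by $b$. It leaves unchanged the moments through which node $j$ affects the other nodes.

This suggests the density $\prod_j(1+\varepsilon\langle u_j,m_j\rangle)$. However, the factor of a neighbor $k$ contains $f_{kj}(x_j)$, so it also moves the mean of $a_j$. We cancel this effect with one correction for each set $S$. The same correction must work at every node of $S$, which is the role of (2). For $W\subseteq V$, define

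$$
L_W=\sum_{\mathcal S}\ \prod_{S\in\mathcal S}\big(-\varepsilon^{|S|-1}C_S[u_S]\big)\prod_{i\in W\setminus\bigcup\mathcal S}\big(1+\varepsilon\langle u_i,m_i\rangle\big). \tag{4}
$$

Here $u_i=u_i(x_i)$, and $\mathcal S$ ranges over all collections, including the empty one, of pairwise disjoint subsets of $W$ of size at least two. Our first density is $L_V$.

The density $L_V$ need not factorize over $G_f$, so we also give a Markov version. Call $S$ a *channel* if it is an edge, or if $|S|\ge3$ and $C_S\neq0$. Every channel is a clique. We split each $f_{jk}$ into pieces $f^S_{jk}$, indexed by the channels containing $j$ and $k$. We also give node $j$ one steering function $u_j^S$ for each channel containing it, with disjoint supports. Appendix A.4 specifies these choices. The second density is the product, over all channels, of

$$
\Phi_S=\prod_{j\in S}\Big(1+\varepsilon\Big\langle u_j^S(x_j),\sum_{k\in S\setminus j}f^S_{jk}(x_k)\Big\rangle\Big)-\varepsilon^{|S|-1}C_S\big[(u^S_j(x_j))_{j\in S}\big]. \tag{5}
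$$

## 3 Theoretical Properties

### 3.1 Necessary Conditions

We begin with exact identities that hold at every coupling strength. Take distinct nodes $j_1,j_2,\dots$, and put $S_r=\{j_1,\dots,j_r\}$. Define polynomials $A_i^{(r)}$, $i\in S_r$, in scalar variables $y_{kl}$ as follows. Set $A^{(1)}_{j_1}=1$ and, with $l=j_{r+1}$,

$$
A_i^{(r+1)}=\Big(\sum_{k\in S_r}y_{lk}\Big)A_i^{(r)}\quad(i\in S_r),\qquad
A_l^{(r+1)}=-\sum_{i\in S_r}y_{il}A_i^{(r)}. \tag{6}
$$

**Proposition 1.** *Let $P$ realize $\varepsilon f$ for some $\varepsilon>0$. Fix $v_1,\dots,v_p\in\mathbb R^M$, and put $F_{kl}=\langle v_k,f_{kl}(g_l)\rangle$ and $e_i=\langle v_i,a_i(g_i)-\varepsilon m_i\rangle$. Then, for every $r$,*

$$
\mathbb E_P\Big[\sum_{i\in S_r}A_i^{(r)}(F)\,e_i\ \Big|\ g_{V\setminus S_r}\Big]=0 .
$$

*Proof.* See Appendix A.1.

These identities are linear in the residuals $e_i$, and their coefficients do not involve $\varepsilon$. They therefore remain informative as $\varepsilon\to0$.

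**Theorem 1 (Approximate Symmetry).** *Suppose $\mathbb E_j\|a_j\|^2\le B$ and $\sum_k\sup\|f_{jk}\|\le B$ for all $j$. Let $P$ realize $\varepsilon f$, with $\varepsilon>0$. Let $\delta_S$ be the total variation distance between the law of $g_S$ and $\bigotimes_{j\in S}\nu_j$. Then, for all distinct $j,k\in S$ and all unit vectors $(v_i)_{i\in S}$,*

$$
\big|C_{S,j}[v_S]-C_{S,k}[v_S]\big|\le K\big(\varepsilon+\delta_S^{1/2}\big),
$$

*where $K$ depends only on $B$ and $|S|$.*

*Proof.* See Appendix A.2.

The bound does not depend on $p$. It requires neither a density nor a Markov property.

### 3.2 Characterization of Compatible Systems

A *relation at node $j$* is a tuple $h_0,\dots,h_M\in\mathcal P_j$ such that

$$
\bar h_0+\sum_{r=1}^M a_{jr}\bar h_r=0\qquad\nu_j\text{-almost everywhere}.
$$

**Assumption 1 (Nonlinearity).** For every $j$, every relation at node $j$ satisfies $\mathbb E_j\bar h_r=0$ for $r=1,\dots,M$.

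For $M=1$, this holds unless the score coincides, on a set of positive measure, with a ratio of multi-affine polynomials in the $f_{kj}$. Suppose, for instance, that the score has a density and that each $f_{kj}$ is a trigonometric polynomial or a logistic function of it. Then Assumption 1 follows from the linear independence of the functions $t^ne^{\lambda t}$. The assumption fails for linear systems.

**Theorem 2 (Compatibility).** *Under Assumption 1, the following are equivalent.*

1. *The pair $(\nu,f)$ is compatible.*
2. *The pair $(\nu,f)$ is cumulant symmetric.*
3. *For every sufficiently small $\varepsilon>0$, the system $\varepsilon f$ is realized by a law whose density with respect to $\nu$ is $1+O(\varepsilon)$ uniformly on $\mathbb H^p$.*

*When these statements hold, steering functions exist, and the density can be taken to be $L_V$ in (4).*

*Proof.* See Appendix A.3.

Definition 1 imposes infinitely many equations on a law on $\mathbb H^p$. Theorem 2 reduces their solvability to finitely many equations among integrals over single nodes.

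### 3.3 The Conditional Independence Graph

**Assumption 2 (at node $j$).** The only relation at node $j$ is $h_0=\dots=h_M=0$.

This says that a finite list of functions of $x_j$ is linearly independent. It implies the condition of Assumption 1 at that node.

**Theorem 3 (Markov Realization).** *Suppose that $(\nu,f)$ is cumulant symmetric and satisfies Assumption 1. Suppose also that Assumption 2 holds at each node that belongs to a set $S$ with $|S|\ge3$ and $C_S\ne0$. Then there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the product $\prod_S\Phi_S$ is a probability density with respect to $\nu$, bounded away from zero and infinity. The corresponding law realizes $\varepsilon f$, and its conditional independence graph is exactly $G_f$.*

*Proof.* See Appendix A.4.

If $G_f$ is triangle-free, Assumption 2 is not needed at any node. The construction at node $j$ uses only $\nu_j$, $a_j$ and the list of functions $f_{kj}$ indexed by its neighbors. If these data come from a fixed finite collection, then $\varepsilon_0$ does not depend on $p$.

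The factors can often be made smooth. Suppose that all channels are edges, that each $a_j$ has a Lebesgue density, and that each $f_{kj}$ is a real-analytic function of $a_j$. Then the density can be chosen to be a $C^\infty$ function of the scores, as shown at the end of Appendix A.4.

### 3.4 The Size of the Model Class

**Corollary 1.** *Suppose that every $a_j$ has a nonsingular covariance matrix.*

1. *Let $D$ be any set of ordered pairs of distinct nodes. Let $\varphi_{jk}:\mathbb H\to\mathbb R^M$, $(j,k)\in D$, be any bounded measurable maps, and let $0<\eta<1$. There is a system $f$, nonzero exactly on $D$, such that $\nu_k(f_{jk}\ne\varphi_{jk})\le\eta$ for $(j,k)\in D$. It is cumulant symmetric, satisfies Assumption 2 at every node, and has $R_{jk}=\mathbb R^M$ for $(j,k)\in D$.*
2. *Let $f$ be any cumulant symmetric system satisfying Assumption 2 at every node, and suppose $R_{kj}=\mathbb R^M$. Let $w:\mathbb H\to\mathbb R^M$ be bounded, with coordinates orthogonal in $L^2(\nu_j)$ to all $\bar h$ and $a_{jr}\bar h$, $h\in\mathcal P_j$. Then both properties persist when $f_{kj}$ is replaced by $f_{kj}+tw$, for all sufficiently small $t$.*

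*Theorem 3 applies to all these systems.*

*Proof.* See Appendix A.5.

Part 1 gives additive graphical models on every graph, with arbitrary nondegenerate marginals. The admissible $\varepsilon$ depends on $\eta$. Since $D$ need not be symmetric, a true edge may appear in only one of its two regressions. The AND rule for combining neighborhoods then misses it even at the population level, whereas the OR rule returns the correct graph.

In part 2, a node of degree $d$ imposes at most $(M+1)^{d+1}$ linear constraints on each coordinate of $w$. One edge function can thus vary in an infinite-dimensional set while all other edge functions and all marginals stay fixed.

## 4 Examples

In the first three examples, $M=1$.

**Saturating regressions.** Let every $a_j$ be standard normal, and let $f_{jk}=\tanh(a_k)$ in both directions on the edges of a graph $G$. Assumption 1 holds. Write $T=\tanh(a)$. By parity, $\operatorname{cum}(a,T,T)=0$. Gaussian integration by parts and $T'=1-T^2$ give

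$$
\operatorname{cum}(a,T,T,T)=3\operatorname{Cov}(T^2,T')=-3\operatorname{Var}(T^2)\ne0 .
$$

By (2), a node and any three of its neighbors must form a clique. A component containing a node of degree at least three must therefore be complete. Conversely, (2) holds on paths and cycles by parity, and on complete graphs by exchangeability.

Hence the system is compatible if and only if every component of $G$ is a path, a cycle or a complete graph. In that case it has a realization with conditional independence graph $G$: use Theorem 3 on paths and cycles, and Theorem 2 on complete components.

**Symmetric scores.** Let each $a_j$ have a symmetric density. If every $f_{jk}$ is a centered even function of $a_k$, all the tensors vanish and Assumption 1 holds by parity. Theorem 3 then applies on every graph.

Suppose instead that the functions are odd, and that $G_f$ is triangle-free with degrees at most three. Then (2) consists of one equation per edge and one per node of degree three.

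**Linear regressions.** Let the scores be bounded, and let $f_{jk}=\beta_{jk}a_k$, with $\beta_{jk}\beta_{kj}\ne0$ on edges. For pairs, (2) says $\beta_{kj}\operatorname{Var}(a_j)=\beta_{jk}\operatorname{Var}(a_k)$. If node $j$ has $d$ neighbors that do not form a clique, (2) also forces the cumulants of $a_j$ of orders $3,\dots,d+1$ to vanish. Its first $d+1$ moments must therefore be Gaussian.

Linear systems also show that Assumption 1 cannot be removed from Theorem 2. Take the path $1-2-3$, uniform scores of variance one, and $\beta_{jk}=1$. Condition (2) holds. In a realization, the regressions at the end nodes would give $\mathbb Ea_1a_2=\varepsilon$ and $\mathbb Ea_1a_3=\varepsilon^2$. The regression at node 2 would give $\mathbb Ea_1a_2=\varepsilon+\varepsilon^3$, a contradiction.

**Infinitely many response scores.** Suppose each $\nu_j$ has independent nonatomic Karhunen–Loève scores $a_{j1},a_{j2},\dots$. For each $q$, take a scalar system $f^{(q)}$ for the $q$th scores that satisfies the hypotheses of Theorem 3. Choose $\varepsilon_q>0$ so that its density is within $2^{-q-1}$ of one.

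The product of these densities converges uniformly and is bounded away from zero. The resulting law has marginals $\nu_j$ and conditional independence graph $\bigcup_qG_{f^{(q)}}$, and it satisfies

$$
\mathbb E[a_{jq}\mid g_{-j}]=\varepsilon_q\sum_{k\ne j}f^{(q)}_{jk}(a_{kq})\qquad\text{for all }q .
$$

This is the untruncated regression model of Solea and Dette (2022), with independent scores within each curve as they require.

## 5 Conclusion

Cumulant symmetry is the exact condition for a nonlinear additive system to be realized near independence. It extends the symmetry of a precision matrix to a family of tensors supported on the cliques of the graph. Under the hypotheses of Theorem 3, it also produces a positive graphical model whose graph is the one that neighborhood regression targets.

Three questions remain open. The first is to describe strongly dependent laws, for which Proposition 1 gives only necessary conditions. The second is whether Theorem 3 needs Assumption 2 on graphs with triangles. The third is to prove sufficiency for infinitely many response scores without the product structure used in Section 4.

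## Appendix A. Technical Proofs

### A.1 Proof of Proposition 1

Let $X_r=\sum_{i\in S_r}A_i^{(r)}(F)e_i$. Its coefficients are bounded functions of $g_{S_r}$, so $X_r$ is square integrable. The case $r=1$ is the regression equation.

Assume the claim for $r$, put $l=j_{r+1}$, and define

$$
X'=X_r+\varepsilon\sum_{i\in S_r}A_i^{(r)}(F)F_{il},\qquad e'=e_l+\varepsilon\sum_{k\in S_r}F_{lk}.
$$

For $i\in S_r$, the variable $e_i+\varepsilon F_{il}$ does not involve $g_l$. Hence neither does $X'$, and $\mathbb E[e_lX'\mid g_{-l}]=0$. The variable $e'$ does not involve $g_{S_r}$, so the induction hypothesis gives $\mathbb E[e'X_r\mid g_{V\setminus S_r}]=0$. By (6),

$$
e'X_r-e_lX'=\varepsilon X_{r+1}.
$$

Condition on $g_{V\setminus S_{r+1}}$ and divide by $\varepsilon$. ∎

### A.2 Proof of Theorem 1

**Step 1: a polynomial identity.** By induction on (6), every monomial of $A_i^{(r)}$ has the form $\prod_{k\in S_r\setminus i}y_{k,\pi(k)}$, with $\pi(k)\in S_r\setminus k$. In particular, $A_i^{(r)}$ is multi-affine in $(y_{ki})_k$.

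Let $\partial_{T,i}=\prod_{k\in T}\partial/\partial y_{ki}$. For an array of real numbers $c(i,T)$, define the polynomial

$$
D_r(c)=\sum_{i\in S_r}\ \sum_{\emptyset\ne T\subseteq S_r\setminus i}c(i,T)\,\partial_{T,i}A_i^{(r)} .
$$

For $|U|\ge2$, say that $c$ is *symmetric on $U$* if $c(i,U\setminus i)$ is the same for all $i\in U$. We claim that if $r\ge2$ and $c$ is symmetric on all such proper subsets of $S_r$, then

$$
D_r(c)=c(j_1,S_r\setminus j_1)-c(j_2,S_r\setminus j_2). \tag{7}
$$

For $r=2$, this follows from $A^{(2)}_{j_1}=y_{j_2j_1}$ and $A^{(2)}_{j_2}=-y_{j_1j_2}$.

For the induction step, put $l=j_{r+1}$ and $c'(i,T)=c(i,T\cup\{l\})$. Split the terms with $i\in S_r$ according to whether $l\notin T$, $T=\{l\}$, or $T\supsetneq\{l\}$. For $i=l$, only singletons $T$ contribute. Formula (6) gives

$$
D_{r+1}(c)=\Big(\sum_{k\in S_r}y_{lk}\Big)D_r(c)+\sum_{i\in S_r}\big(c(i,\{l\})-c(l,\{i\})\big)A_i^{(r)}+D_r(c').
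$$

The first term vanishes by the induction hypothesis, since $c$ is also symmetric on $S_r$. The second vanishes because $\{i,l\}$ is a proper subset of $S_{r+1}$. Finally, $c'$ is symmetric on the proper subsets of $S_r$. Applying the induction hypothesis to $c'$ proves (7) for $r+1$.

**Step 2: comparison with independence.** Let $z_i=\langle v_i,a_i\rangle$ and $c(i,T)=\operatorname{cum}_{\nu_i}(z_i,F_{ki}:k\in T)$. Below, $K$ denotes constants depending only on $B$ and $|S|$.

Take any ordered subset $S_r\subseteq S$ with $r\ge2$, and put $Y=\sum_{i\in S_r}A_i^{(r)}(F)z_i$. Proposition 1 gives $|\mathbb E_PY|\le K\varepsilon$. Since $Y$ is a function of $g_S$, the Cauchy–Schwarz inequality gives

$$
|\mathbb E_PY-\mathbb E_\nu Y|\le(2\delta_S)^{1/2}\big(\mathbb E_PY^2+\mathbb E_\nu Y^2\big)^{1/2}\le K\delta_S^{1/2}.
$$

Apply Lemma 1 to the $i$th term of $Y$, holding $x_{-i}$ fixed. This yields $\mathbb E_\nu Y=\mathbb E_\nu[D_r(c)(F)]$, and therefore

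$$
\big|\mathbb E_\nu[D_r(c)(F)]\big|\le K(\varepsilon+\delta_S^{1/2}). \tag{8}
$$

**Step 3: induction on the size of the set.** Let $\Delta_r$ be the maximum of $|c(j,U\setminus j)-c(k,U\setminus k)|$ over $j,k\in U\subseteq S$ with $2\le|U|\le r$. Set $\Delta_1=0$.

On each proper subset of $S_r$, replace the values of $c$ by its value at one chosen root, and call the resulting array $\tilde c$. Its entries differ from those of $c$ by at most $\Delta_{r-1}$. By linearity,

$$
|D_r(c)(F)-D_r(\tilde c)(F)|\le K\Delta_{r-1}.
$$

Apply (7) to $\tilde c$ and use (8). Since the ordered subset was arbitrary,

$$
\Delta_r\le K(\varepsilon+\delta_S^{1/2})+K\Delta_{r-1}.
$$

Iterating up to $r=|S|$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Statement 3 clearly implies statement 1, which implies statement 2 by Theorem 1. We show that statement 2 implies statement 3.

**Steering functions.** For $q=1,\dots,M$, consider the map

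$$
\bar h_0+\sum_ra_{jr}\bar h_r\longmapsto\mathbb E_j\bar h_q .
$$

By Assumption 1, this is a well-defined linear functional on a finite-dimensional subspace of $L^1(\nu_j)$. Lemma 2 represents it by a bounded function $u_{jq}$. The vector $u_j=(u_{jq})_q$ satisfies (3).

All the functions in (4) are bounded. Hence $L_V=1+O(\varepsilon)$ uniformly, and $L_V$ is positive for small $\varepsilon$.

**Marginals.** Expand $L_V$ in coordinates. Each term is a constant times a product over some set $U\subseteq V$. Each $k\in U$ contributes one coordinate of $u_k(x_k)$ and at most one coordinate of one function $f_{kl}(x_l)$.

If $j\in U$, the part of the term that depends on $x_j$ is therefore a coordinate of $u_j$ times some $\bar h$ with $h\in\mathcal P_j$. It integrates to zero by (3). When we integrate out every node except $i$, only $U=\emptyset$ and $U=\{i\}$ can survive. These terms sum to $1+\varepsilon\langle u_i,m_i\rangle$, and $m_i$ has mean zero. Thus $L_V$ has total mass one and $i$th marginal $\nu_i$.

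**Conditional means.** Fix $j$ and $x_{-j}$. For $S\ni j$ with $|S|\ge2$, put $\tau_S=\varepsilon^{|S|-1}C_S[\cdot,u_{S\setminus j}]$. Separating the terms of (4) according to the set that contains $j$ gives

$$
L_V=L_{V\setminus j}+\Big\langle u_j,\ \varepsilon m_jL_{V\setminus j}-\sum_{S\ni j}\tau_SL_{V\setminus S}\Big\rangle. \tag{9}
$$

If $j\notin W$, then $L_W$ depends on $x_j$ only through the variables $Y_k=\varepsilon\langle u_k(x_k),f_{kj}(x_j)\rangle$, $k\in W$. It is multi-affine in them. Its mixed derivative with respect to $(Y_k)_{k\in T}$ is $L_{W\setminus T}$. Lemma 1 and the equality $C_{S,j}=C_S$ therefore give

$$
\mathbb E_j[a_jL_{V\setminus j}]=\sum_{S\ni j}\tau_S\,\mathbb E_jL_{V\setminus S}.
$$

Applying (3) to (9), we obtain

$$
\mathbb E_jL_V=\mathbb E_jL_{V\setminus j},\qquad
\mathbb E_j[a_jL_V]=\varepsilon m_j\,\mathbb E_jL_{V\setminus j}.
$$

The ratio of these quantities is the conditional mean, and it equals $\varepsilon m_j$. ∎

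### A.4 Proof of Theorem 3

Throughout this proof, $S$ ranges over channels. Isolated nodes are left independent of the rest.

**Step 1: the local requirements.** Fix a node $j$. For each neighbor $k$ and each channel $S\supseteq\{j,k\}$, introduce a variable $y_k^S\in R_{kj}$. Let $\mathcal Q_j$ be the space of polynomials that are affine in each group $y_k=(y_k^S)_S$. For $q\in\mathcal Q_j$, define

$$
\mathcal Dq=\sum_{S\ni j}C_S\big[\cdot,(\nabla_{y_k^S})_{k\in S\setminus j}\big]\,q\ \in\ \mathcal Q_j^M .
$$

This is well defined because $C_S=C_{S,j}$ belongs to $\mathbb R^M\otimes\bigotimes_{k\in S\setminus j}R_{kj}$.

We will construct bounded centered pieces $f_{kj}^S$ with $\sum_Sf^S_{kj}=f_{kj}$, and bounded functions $u_j^S$ of which at most one is nonzero at any point. For every $q\in\mathcal Q_j$, evaluated at $y_k^S=f_{kj}^S$, they will satisfy

$$
\mathbb E_j[u_j^Sq]=0,\qquad \mathbb E_j[a_j(u_j^S)^\top q]=\mathbb E_j[q]\,I_M, \tag{10}
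$$

$$
\mathbb E_j[a_jq]=\mathbb E_j[\mathcal Dq]. \tag{11}
$$

Apart from the pointwise requirements, these conditions involve finitely many integrals. By Lemma 4, we may let the functions depend also on an independent, finitely valued random variable $\alpha$.

**Step 2: construction of the pieces.** Within each group, change variables to

$$
s_k=\sum_Sy_k^S,\qquad w_k=(y_k^S)_{|S|\ge3}.
$$

This change is invertible because $\{j,k\}$ is a channel. We always set $s_k=f_{kj}(x)$, so the pieces have the correct sum.

The space $\mathcal Q_j$ is spanned by products $\mu(w)h(s)$. Here $\mu$ is a multi-affine monomial, and $h\in\mathcal P_j$ involves none of the neighbors that occur in $\mu$. For each nonconstant $\mu$, choose a bounded function $\rho_\mu$ such that, for all such $h$,

$$
\mathbb E_j[\rho_\mu\bar h]=0,\qquad
\mathbb E_j[a_j\rho_\mu\bar h]=\mathbb E_j\big[\mathcal D(\mu h)\big|_{w=0}\big]. \tag{12}
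$$

If $j$ lies in no channel of size at least three, there is no such $\mu$. Otherwise Assumption 2 holds at $j$. Then (12) prescribes a well-defined linear functional, and Lemma 2 supplies $\rho_\mu$.

Let $N$ be the number of channels containing $j$, and let $u_j$ satisfy (3). The variable $\alpha$ first tosses a fair coin.

- On heads, set every $u_j^S=0$, and take $w$ from Lemma 3 with target moments $2\rho_\mu$.
- On tails, set $w=0$ and choose one channel $S\ni j$ uniformly. Set $u_j^S=2Nu_j$, and set the other steering functions to zero.

Then $\mathbb E[\mu(w)\mid x]=\rho_\mu(x)$. The first part of (12) gives

$$
\mathbb E[q]=\mathbb E[q|_{w=0}]\qquad\text{for all }q\in\mathcal Q_j. \tag{13}
$$

In particular, every piece is centered. Since $w=0$ wherever a steering function is nonzero, (3) and (13) imply (10).

For $q=\mu h$ with $\mu$ nonconstant, (11) follows from (12) and from (13) applied to $\mathcal Dq$. For $q=h(s)$, we have $\nabla_{y_k^S}=\nabla_{s_k}$. In that case (11) is Lemma 1, because all tensors indexed by non-channels vanish. This completes the construction at node $j$.

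**Step 3: positivity and marginals.** Carry out Steps 1 and 2 at every node. Each factor in (5) is $1+O(\varepsilon)$ uniformly. Choose $\varepsilon_0$ so that every factor lies in $[1/2,3/2]$ for $\varepsilon\le\varepsilon_0$.

In the expansion of $\prod_S\Phi_S$, any term with two steering functions of the same node vanishes identically. The remaining terms have the form described in Appendix A.3. The argument given there, with (10) in place of (3), shows that the product is a probability density with marginals $\nu_j$.

**Step 4: conditional means.** Fix $j$ and $x_{-j}$. For $S\ni j$, put

$$
m_j^S=\sum_{k\in S\setminus j}f^S_{jk}(x_k),\qquad
\tau_S=\varepsilon^{|S|-1}C_S\big[\cdot,(u_k^S)_{k\in S\setminus j}\big].
$$

As a function of $x_j$, the factor (5) is

$$
\Phi_S=q_S+\langle u_j^S,\ \varepsilon m_j^Sq_S-\tau_S\rangle,\qquad
q_S=\prod_{k\in S\setminus j}\big(b_k^S+\varepsilon\langle u_k^S,y_k^S\rangle\big),
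$$

where $y_k^S=f^S_{kj}(x_j)$ and the numbers $b_k^S$ do not depend on $x_j$.

Let $q=\prod_{S\ni j}q_S$, and let $q_{-S}$ be the same product without $q_S$. For each $k$, at most one $u_k^S(x_k)$ is nonzero, so $q$ and $q_{-S}$ belong to $\mathcal Q_j$. The variables with superscript $S$ occur only in $q_S$. Hence

$$
\mathcal Dq=\sum_{S\ni j}\tau_Sq_{-S}.
$$

Because the $u_j^S$ have disjoint supports,

$$
\prod_{S\ni j}\Phi_S=q+\sum_{S\ni j}\langle u_j^S,\ \varepsilon m_j^Sq-\tau_Sq_{-S}\rangle .
$$

By (10), the integral of this function against $\nu_j$ is $\mathbb E_jq$. By (10) and (11), its first moment is

$$
\mathbb E_j\Big[a_j\prod_{S\ni j}\Phi_S\Big]
=\sum_{S\ni j}\tau_S\mathbb E_jq_{-S}+\sum_{S\ni j}\big(\varepsilon m_j^S\mathbb E_jq-\tau_S\mathbb E_jq_{-S}\big)
=\varepsilon m_j\,\mathbb E_jq .
$$

The other factors do not involve $x_j$. The conditional mean is therefore $\varepsilon m_j$.

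**Step 5: the graph.** If $j$ and $k$ are nonadjacent in $G_f$, no factor involves both. They are therefore conditionally independent given the rest.

Conversely, suppose they are conditionally independent. Then $m_j$, and hence $f_{jk}(g_k)$, is almost surely a function of $g_{V\setminus\{j,k\}}$. The law is equivalent to the product law $\nu$, so $f_{jk}$ is almost surely constant. Being centered, it is zero. The same holds for $f_{kj}$. ∎

**The smooth case.** Under the conditions stated after Theorem 3, choose disjoint open sets $O_S\subset\mathbb R^M$, one for each edge at $j$, with $\nu_j(a_j\in O_S)>0$. By analyticity, a relation that holds almost everywhere on $\{a_j\in O_S\}$ holds everywhere. The functionals defining $u_j$ are thus well defined on restrictions to that set.

Integration against $C_c^\infty(O_S)$ separates these restrictions, which form a finite-dimensional space. So each functional is represented by such a test function of $a_j$. This gives smooth steering functions with disjoint supports, and no auxiliary variable is needed.

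### A.5 Proof of Corollary 1

**Part 1.** Fix $j$. We first define the functions $(f_{kj})_{k:(k,j)\in D}$ using a finitely valued auxiliary variable.

- With probability $1-\eta$, set $f_{kj}=\varphi_{kj}(x)$.
- With probability $\eta/2$, let all their coordinates be independent uniform signs.
- With probability $\eta/2$, use Lemma 3 with targets $-2(1-\eta)\eta^{-1}\mu((\varphi_{kj}(x))_k)$.

Given $x$, every nonconstant multi-affine monomial $\mu$ in these functions has mean zero. The functions are therefore centered, and $\mathbb E[a_j\mu]=0$ for all $\mu$. Lemma 1 and induction on $|S|$ give $C_{S,j}=0$ for every $S$.

Consider the Gram matrix of all the functions $\mu$ and $a_{jr}\mu$, including $\mu=1$. The second event contributes a positive definite matrix to it, because distinct sign monomials are orthonormal and $\operatorname{Cov}(a_j)$ is nonsingular. The other events contribute positive semidefinite matrices.

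By Lemma 4, we can remove the auxiliary variable while preserving the means, the Gram matrix and the probability of the first event. Positive definiteness gives Assumption 2 and $R_{kj}=\mathbb R^M$. Doing this at every node proves part 1.

**Part 2.** Each $\mu$ is affine in $f_{kj}$. The orthogonality conditions therefore leave all the moments $\mathbb E_j\mu$ and $\mathbb E_j[a_j\mu]$ unchanged, and hence also the tensors rooted at $j$. Tensors rooted elsewhere do not involve $f_{kj}$. The relevant Gram determinant is continuous in $t$, so Assumption 2 persists for small $t$. ∎

## Appendix B. Useful Lemmas

**Lemma 1.** *Let $Z$ be integrable with mean zero, let $Y_1,\dots,Y_d$ be bounded random variables, and let $h$ be multi-affine. With $\partial_T=\prod_{k\in T}\partial/\partial y_k$,*

$$
\mathbb E[Zh(Y)]=\sum_{\emptyset\ne T\subseteq\{1,\dots,d\}}\operatorname{cum}(Z,Y_k:k\in T)\ \mathbb E[\partial_Th(Y)].
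$$

*The same identity holds for vector variables, with cumulant tensors contracted against gradients.*

*Proof.* By linearity, it suffices to take $h$ to be a monomial. The moment–cumulant formula (Leonov and Shiryaev, 1959) expresses a joint moment as the sum, over set partitions, of the products of the cumulants of the blocks. Group the partitions by the block containing $Z$. Summing over the remaining blocks gives $\mathbb E[\partial_Th(Y)]$. The block $\{Z\}$ contributes zero. ∎

**Lemma 2.** *Every linear functional on a finite-dimensional subspace of $L^1(\nu_j)$ has the form $\psi\mapsto\mathbb E_j[\rho\psi]$ for some bounded measurable $\rho$.*

*Proof.* The functional is continuous. Extend it by the Hahn–Banach theorem, and use $(L^1)^*=L^\infty$. ∎

**Lemma 3.** *Consider finitely many finite-dimensional vector variables $w=(w_k)$. For each nonconstant multi-affine monomial $\mu$, let $\rho_\mu$ be a bounded measurable function of $x$. There are a finitely valued random variable $\alpha$ and a bounded measurable map $w(x,\alpha)$ such that $\mathbb E_\alpha[\mu(w(x,\alpha))]=\rho_\mu(x)$ for all $x$ and $\mu$.*

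*Proof.* Let $N$ be the number of such monomials, and choose one of them, $\mu$, uniformly. Set every coordinate that does not occur in $\mu$ to zero. Give the coordinates that occur in $\mu$ uniform random signs, conditioned to have product one. Then multiply one fixed coordinate among them by $N\rho_\mu(x)$.

Given this choice, $\mu$ equals $N\rho_\mu(x)$. Every other nonconstant monomial either contains a zero coordinate or contains a proper nonempty subset of the signs. In both cases its mean is zero. Averaging over the choice of $\mu$ proves the claim. ∎

**Lemma 4.** *Let $x\sim\nu_j$, and let $\alpha$ be independent of $x$ and finitely valued. Given finitely many integrable functions $\psi_i(x,\alpha)$, there is a measurable map $\alpha^*(x)$ such that $\mathbb E_j[\psi_i(x,\alpha^*(x))]=\mathbb E[\psi_i(x,\alpha)]$ for all $i$.*

*Proof.* We use the following form of Lyapunov's theorem (Dvoretzky et al., 1951). Given finitely many finite nonatomic signed measures and a finite probability vector $(\pi_b)$, there is a measurable partition $(B_b)$ such that each $B_b$ receives the fraction $\pi_b$ of the total mass of each measure.

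Apply it to all the measures $\psi_i(\cdot,b')\,d\nu_j$, with $\pi_b=\mathbb P(\alpha=b)$, and set $\alpha^*=b$ on $B_b$. ∎
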